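# THE SIMULATION COMPLEXITY OF GENERATION FROM CORRUPTED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many calls to a black-box measurement simulator are needed to learn a generator from corrupted observations. The result covers every observation criterion defined by a bounded class of test functions. Accuracy $\varepsilon$ costs $\varsigma\,\mathrm{fat}_\varepsilon/\varepsilon^2$ calls, up to constant changes of scale. Here $\varsigma$ is the importance second moment of the clean law under the initial generator, and $\mathrm{fat}_\varepsilon$ is the fat-shattering dimension of the symmetric convex hull of the tests. The lower bound applies to all adaptive learners, even when the observation law is known exactly. The upper bound is attained by one convex reweighting of a nonadaptive candidate bank, without tuning or identifiability assumptions. It follows that about $\varsigma n^2$ simulations always match the sampling error of $n$ observations, and that this exponent is sharp. We also determine how smoothness of the clean density lowers the cost.

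## 1 INTRODUCTION

Detectors, telescopes and epidemic reporting systems are often described by programs that can be run but have no usable likelihood (Andreassen et al., 2020; Modi et al., 2026; Shen et al., 2026). Such a program maps a clean signal $x$ to a draw from a kernel $K(\cdot\mid x)$. The data are independent measurements

$$Y_1,\dots,Y_n\sim p^\star=K\mu^\star,\qquad K\mu(dy)=\int K(dy\mid x)\,\mu(dx),\tag{1}$$

and the task is to build a generator for the clean law $\mu^\star$. This uses two resources, observations and simulations. The role of the first is classical. We ask how much of the second is necessary.

Fisher–Rao Residual Flow Matching (FRRF; Anonymous, 2027) makes this question concrete. It draws $N$ candidates from a generator, simulates each $m$ times, and reweights them to match the data in maximum mean discrepancy (MMD). Its guarantee at accuracy $\varepsilon$ uses $Nm\gtrsim\varsigma^2\varepsilon^{-4}$ simulations per round, where $\varsigma$ bounds an importance second moment along the entire trajectory (their Eq. 42). The authors note that this budget is only sufficient. Since $\varepsilon^{-2}$ observations reach the same accuracy, the gap is large. Two difficulties lie behind it.

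**Useful candidates can be rare.** A region of clean mass $\varepsilon$ may have mass $\varepsilon^2/\varsigma$ under the generator. Finding it requires many candidates.

**Useful differences can be faint.** Two candidates may have measurement laws that differ by $\varepsilon$. Weights chosen from fewer than $\varepsilon^{-2}$ simulations of each may then fit simulation noise.

A bank with a common $m$ pays for both difficulties on every candidate. This is avoidable, because rare regions carry little weight and need only coarse simulation. We therefore use a *tapered bank*, whose levels contain progressively more candidates with progressively fewer simulations. We prove that its cost is optimal for every bounded integral probability metric:

$$\text{simulations for accuracy }\varepsilon\ \approx\ \underbrace{\varsigma}_{\text{coverage}}\times\underbrace{\mathrm{fat}_\varepsilon}_{\text{dimension of the criterion}}\times\underbrace{\varepsilon^{-2}}_{\text{resolving one candidate}}.\tag{2}$$

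Adaptive queries, repeated feedback and generator refitting cannot improve (2) in the worst case by more than logarithmic factors. For the kernels covered by FRRF, the optimal total is $\widetilde\Theta(\varsigma\varepsilon^{-4})$ in the worst case, and $\widetilde\Theta(\varsigma\varepsilon^{-2})$ for a Gaussian kernel on a fixed cube. Coverage is needed only at initialization.

### 1.1 Related Work

**Learning through a simulator.** Minimum-distance estimators have oracle inequalities when model expectations are evaluated exactly (Yatracos, 1985; Chérief-Abdellatif & Alquier, 2022). Vashistha et al. (2026, Theorem 3.1) prove one for noise-convolved MMD. Iterative methods have convergence guarantees under inverse stability, with exact updates or assumed update errors (Hosseintabar et al., 2025; Modi et al., 2026; Shen et al., 2026). Gerber & Polyanskiy (2024) find sharp trade-offs between observations and simulations for two hypotheses, and Hoffmann & Reiss (2008) treat linear inverse problems with a noisy operator. FRRF gives the closest explicit budget for our problem. We know of no earlier characterization for general criteria.

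**Candidate selection and shared ingredients.** Bandit methods find a good arm in an infinite reservoir (Aziz et al., 2018) or match a target using finitely many sources (Niss et al., 2022; Rezaei et al., 2025). Hayakawa et al. (2023) study when the convex hull of noiseless random vectors contains a given point. Our allocation resembles Hyperband (Li et al., 2018) and multilevel Monte Carlo (Giles, 2008). The proofs use double sampling (Haussler & Welzl, 1987) and the change of measure of Auer et al. (2002). Passing from mixtures to extreme points through volumes is an idea from discrepancy theory (Dadush et al., 2018).

## 2 PRELIMINARIES

**The learning problem.** Let $\mathcal F$ be a countable class of measurable tests with values in $[-1,1]$, and let $\bar{\mathcal F}$ be its symmetric convex hull. For a signed measure $P$, write $Pf=\int f\,dP$ and $\|P\|=\sup_{f\in\mathcal F}|Pf|$. We assume that $\Delta=f_0(y_1)-f_0(y_0)>0$ for some test $f_0$ and observations $y_0,y_1$. Constants $c,C$ depend only on $\Delta$ unless stated otherwise.

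A learner knows an initial generator $\mu_0$ and receives the $n$ observations. It may call the simulator $B$ times at adaptively chosen inputs, each call using fresh randomness. It then outputs any clean law $\widehat\mu$. Its minimax error is

$$\mathfrak M(n,B,\varsigma)=\inf_{\text{learners}}\ \sup_{K}\ \sup_{\mu^\star:\ \mathbb E_{\mu_0}(d\mu^\star/d\mu_0)^2\le\varsigma}\mathbb E\|K\widehat\mu-p^\star\|.$$

We write $\Lambda=\log(2B)$.

**Sampling error.** With independent uniform signs $\sigma_j$, let

$$r(M)=\sup_{y_1,\dots,y_M}\mathbb E\Big\|\frac1M\sum_{j\le M}\sigma_j\delta_{y_j}\Big\|,$$

and set $r(M)=r(\lceil M\rceil)$ for real $M>0$. By symmetrization, the empirical law of $M$ independent draws is within $2r(M)$ of its mean in expectation. The draws need not be identically distributed. A learner who knows $K$ therefore achieves error $O(r(n))$ by minimum distance.

**Separation numbers.** For a family $\mathcal P$ of observation laws, define

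$$\beta_k(\mathcal P)=\sup_{P_1,\dots,P_k\in\mathcal P}\ \min_{\|a\|_1=1}\Big\|\sum_{i\le k}a_iP_i\Big\|,\qquad \varepsilon_{\mathcal P}(M)=\sup_{k\ge1}\min\Big\{\beta_k(\mathcal P),\sqrt{k/M}\Big\}.\tag{3}$$

The number $\beta_k$ measures how stably the criterion can identify $k$ mixture weights, and it is nonincreasing in $k$. We write $\beta_k$ and $\varepsilon_{\mathcal F}$ when $\mathcal P$ contains all laws, and $\beta_k(K)$ when $\mathcal P=\{K(\cdot\mid x)\}_x$. Note that $\varepsilon_{\mathcal F}(M)\ge c/\sqrt M$ and $r(M)\ge c/\sqrt M$ for $M\ge1$.

A class *$\gamma$-shatters* points $z_1,\dots,z_k$ if there are levels $t_i$ such that, for every sign vector $\sigma$, some member $f$ satisfies $\sigma_i(f(z_i)-t_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma$ be the largest size of a set that $\bar{\mathcal F}$ $\gamma$-shatters.

**Proposition 1** (Separation and shattering). *If $\mathrm{fat}_\gamma\ge k$, then $\beta_k\ge\gamma$. If $\beta_k>\gamma$, then $\mathrm{fat}_{\gamma/8}\ge ck/\log^2(2+16k/\gamma)$.*

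Thus, up to logarithms, $\varepsilon_{\mathcal F}(M)$ solves $\mathrm{fat}_\varepsilon=M\varepsilon^2$. This has the form of Le Cam's equation in nonparametric estimation (Yang & Barron, 1999), with the test class in place of the model.

## 3 TAPERED BANKS

### 3.1 Spend simulations unevenly

Let $L$ be the largest integer with $(L+1)2^L\le B$, and put $b=2^L$, so that $b\ge cB/\Lambda$. Level $\ell\in\{0,\dots,L\}$ contains $2^\ell$ independent candidates from $\mu_0$. Each is simulated $m_\ell=b2^{-\ell}$ times, so every level costs $b$ calls. The bank depends on neither the data nor the criterion.

### 3.2 Price the weights by their simulation error

A *block* $S$ is a nonempty set of candidate indices from one level $\ell$. Let $\lambda_S$ be the uniform law on its candidates and $\widehat P_S$ the empirical law of their simulations. Its price is

$$e_S=\underbrace{2r(|S|m_\ell)}_{\text{estimating the block}}+\underbrace{\sqrt{8\Lambda/m_\ell}}_{\text{choosing the block}}.\tag{4}$$

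Let $\widehat p_n$ be the empirical observation law.

> **Algorithm 1** Selection on a tapered bank
>
> 1: Draw and simulate levels $0,\dots,L$.
>
> 2: Over probability vectors $\theta$ on blocks, minimize $J(\theta)=\big\|\widehat p_n-\sum_S\theta_S\widehat P_S\big\|+\sum_S\theta_Se_S$.
>
> 3: **return** $\widehat\mu=\sum_S\widehat\theta_S\lambda_S$.

**The kernel case.** For a kernel bounded by one, $r(M)\le M^{-1/2}$. We may then use the larger price $(2+\sqrt{8\Lambda})/\sqrt{m_\ell}$, which changes only constants in the proofs. Step 2 becomes a second-order cone program in fewer than $2b$ candidate weights:

$$\min_{\omega\ge0,\ \sum_i\omega_i=1}\ \Big\|\widehat m-\sum_i\omega_i\widehat\psi_i\Big\|_{\mathcal H}+(2+\sqrt{8\Lambda})\sum_i\frac{\omega_i}{\sqrt{m_{\ell(i)}}}.$$

Here $\widehat m$ is the mean feature of the data, and $\widehat\psi_i$ is the mean simulated feature of candidate $i$. As in FRRF, a flow can be fitted to the selected law. Its realization error adds by the triangle inequality.

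## 4 FROM TAPERED BANKS TO MINIMAX RATES

**Theorem 1** (Simulation complexity). *Let $\mu_0$ be atomless and $B\ge\varsigma\ge2$. For every criterion $\mathcal F$,*

$$c\,\varepsilon_{\mathcal F}(B/\varsigma)\ \le\ \mathfrak M(n,B,\varsigma)\ \le\ 4r(n)+C\Lambda^3\,\varepsilon_{\mathcal F}(B/\varsigma).\tag{5}$$

*The lower bound holds even if $p^\star$ is given exactly. In that case, for $\varepsilon\le c$, the least budget $B^\star$ achieving error $\varepsilon$ satisfies*

$$c\,\frac{\varsigma\,\mathrm{fat}_{C\varepsilon}}{\varepsilon^2}\ \le\ B^\star\ \le\ \widetilde O\Big(\frac{\varsigma\,\mathrm{fat}_{c\varepsilon}}{\varepsilon^2}\Big),\tag{6}$$

*where $\widetilde O$ hides a fixed power of the logarithm of its argument.*

The upper bound follows from a stronger statement, which allows misspecification and adapts to the channel.

**Theorem 2** (Oracle inequality). *Let $\mu_0$, $K$ and $p^\star$ be arbitrary. For every $k\ge1$ and every law $\nu$ with $\mathbb E_{\mu_0}(d\nu/d\mu_0)^2\le\varsigma$, Algorithm 1 satisfies*

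$$\mathbb E\|K\widehat\mu-p^\star\|\le\underbrace{\|K\nu-p^\star\|}_{\text{approximation}}+\underbrace{4r(n)}_{\text{observations}}+\underbrace{\Gamma_k(\varsigma)}_{\text{simulations}},$$

*where, for a numerical constant $C$,*

$$\Gamma_k(\varsigma)=8\beta_k(K)+C\Lambda^3\sqrt{\varsigma k/B}+C\min\big\{\beta_k,\ \Lambda^{3/2}r(B/\varsigma)\big\}.\tag{7}$$

The algorithm is given none of $\nu$, $\varsigma$ or $k$. The proof shows that, for each test, the highest-scoring blocks of successive levels nearly dominate the successive upper quantiles of that test under $\nu$. Minimax duality then produces one reweighting that works for all tests.

**A quadratic budget always suffices.** Take $\nu=\mu^\star$ and $k=n$, and use $\beta_n\le r(n)$ from Lemma 1 below.

**Corollary 1.** *For every criterion and channel, $B/\Lambda^6\ge\varsigma n^2$ implies $\mathbb E\|K\widehat\mu-p^\star\|\le Cr(n)$.*

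Table 1 shows that the exponent two cannot be lowered.

**The lower bound survives restrictions on the channel.** It also persists when the clean law is identifiable. Call a problem *$\alpha$-stable* if $\alpha\|\nu-\mu^\star\|_1\le\|K\nu-p^\star\|$ for every clean law $\nu$.

**Proposition 2** (Restricted channels and clean recovery). *Let $\mathcal P$ be a convex family containing laws $R_0,R_1$ with $(R_1-R_0)f_0=\Delta>0$ for some test $f_0$. Let $\varsigma\ge2$ and $B\ge1$. Over channels with all outputs in $\mathcal P$, the minimax error for atomless $\mu_0$ is at least $c\,\varepsilon_{\mathcal P}(B/\varsigma)$.*

*If $\alpha\le c\,\varepsilon_{\mathcal P}(B/\varsigma)$, there is also a finite clean space with uniform $\mu_0$ on which every learner has $\mathbb E\|\widehat\mu-\mu^\star\|_1\ge1/4$ for some such $\alpha$-stable problem with coverage $\varsigma$.*

On every $\alpha$-stable problem, Algorithm 1 has clean error at most $\alpha^{-1}$ times the upper bound in (5). Given enough observations, the threshold for clean recovery is therefore $\varepsilon_{\mathcal F}(B/\varsigma)\approx\alpha$.

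**A bank with a common simulation count cannot be optimal in general.**

**Proposition 3.** *Let $\mu_0$ be atomless and $B\ge\varsigma\ge2$. Suppose a learner's only calls are $m$ simulations at each of $N$ independent draws from $\mu_0$, with $Nm\le B$. For every criterion, its worst-case error is at least $c(\varsigma/(B\Lambda))^{1/4}$.*

Such a bank needs about $\varepsilon^{-4}$ calls even for binary observations, where a tapered bank needs about $\varepsilon^{-2}$.

**A model of the clean law reduces the cost.** A model can explain most of the clean law and leave only a small residual to the bank. The residual's size then multiplies the simulation error. For smooth densities this gives the optimal rate.

**Theorem 3** (Smooth clean laws). *Let $0<s<D/2$. Let $\mathfrak M_s(n,B)$ be the minimax error over all channels and all clean densities on $[0,1]^D$ with $C^s$ norm at most $A$, where $A\ge A_0(s,D)$. For every criterion and $B\ge2$,*

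$$c\,\varepsilon_{\mathcal F}(B)^{1-2s/D}B^{-s/D}\ \le\ \mathfrak M_s(n,B)\ \le\ C\Lambda^3\,\varepsilon_{\mathcal F}(B)^{1-2s/D}B^{-s/D}+C\,r(\min\{n,B\}),$$

*with constants depending also on $s,D,A$. The lower bound holds even if $p^\star$ is given.*

The simulation term interpolates geometrically between $\varepsilon_{\mathcal F}(B)$ at $s=0$ and $B^{-1/2}$ at $s=D/2$. For kernels, $r(B)$ is dominated by this term. For any criterion, it is dominated by $r(n)$ once $B\ge n$.

## 5 EXAMPLES

Table 1: **Optimal simulation errors and budgets.** Here $M=B/\varsigma$. The last column gives the value of $M$ that is necessary and sufficient for error of order $r(n)$. Logarithms and constants depending on the dimension or kernel are omitted.

| Criterion | $\beta_k$ | $\varepsilon_{\mathcal F}(M)$ | $r(n)$ | $M$ |
|---|---|---|---|---|
| Total variation, $q\le\min\{n,M\}$ symbols | $\mathbf 1\{k\le q\}$ | $\sqrt{q/M}$ | $\sqrt{q/n}$ | $n$ |
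| Gaussian MMD on $[0,1]^D$ | $\lesssim e^{-ck^{1/(D+1)}}$ | $M^{-1/2}$ | $n^{-1/2}$ | $n$ |
| $W_1$ on $[0,1]^D$, $D\ge3$ | $k^{-1/D}$ | $M^{-1/(D+2)}$ | $n^{-1/D}$ | $n^{1+2/D}$ |
| Kolmogorov–Smirnov | $k^{-1}$ | $M^{-1/3}$ | $n^{-1/2}$ | $n^{3/2}$ |
| Sobolev MMD on $[0,1]^D$, integer order $\rho>D/2$ | $k^{-\rho/D}$ | $M^{-\rho/(2\rho+D)}$ | $n^{-1/2}$ | $n^{1+D/(2\rho)}$ |
| Gaussian MMD on $\mathbb R^D$ | $k^{-1/2}$ | $M^{-1/4}$ | $n^{-1/2}$ | $n^2$ |

Criteria with the same sampling error can have very different simulation costs. Four rows have $r(n)\asymp n^{-1/2}$, and their budgets range from $n$ to $n^2$. For the last row, Theorem 3 gives the simulation rate $B^{-1/4-s/(2D)}$ on smooth clean densities. Appendix A.5 verifies the separation numbers.

## 6 CONCLUSION AND LIMITATIONS

The cost of replacing a known channel by a simulator is governed by coverage and by one scale-sensitive dimension of the criterion. One nonadaptive bank and one convex decision attain this cost.

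**Limitations.** The bounds leave a logarithmic gap. The lower bounds are worst-case over channels, and a known parametric form can make simulation cheaper. Algorithm 1 returns a weighted bank; we do not analyze neural fitting, although the lower bounds cover every fitted generator. We give a polynomial-size program only for kernels. Unbounded criteria such as KL are not covered, and clean recovery still requires the channel to preserve the relevant information.

## A THEORY

Section A.1 collects covering estimates. Sections A.2 and A.3 prove the upper and lower bounds. Section A.4 treats smooth clean laws, and Section A.5 proves the remaining statements.

### A.1 COVERING AND SAMPLING

**Covering theorem** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). *Suppose a class of $[-1,1]$-valued functions $\gamma$-shatters no set of more than $k\ge1$ points. Its restriction to any $N$ points has a sup-norm cover of radius $4\gamma$ and size at most $\exp\{Ck\log^2(2+2N/\gamma)\}$, with $C$ numerical.*

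**Lemma 1.**

(a) *If $\gamma>\beta_k(\mathcal P)$, the functions $P\mapsto Pf$, $f\in\bar{\mathcal F}$, do not $\gamma$-shatter any $k$ laws in $\mathcal P$.*

(b) *The function $r$ is nonincreasing, and $r(M')\le2\sqrt{M/M'}\,r(M)$ for $0<M'\le M$.*

(c) *We have $\beta_k\le r(k)$. For $\gamma>\beta_k$ and integer $M$, also $r(M)\le4\gamma+C\sqrt{k/M}\log(2+2M/\gamma)$.*

(d) *For $M\ge1$, the choice $k=\lfloor M\varepsilon_{\mathcal F}(M)^2\rfloor+1$ gives $\beta_k+\sqrt{k/M}\le C\varepsilon_{\mathcal F}(M)$.*

*Proof.* (a) Suppose $P_1,\dots,P_k$ are shattered. Given $a$, let $f_+$ and $f_-$ realize the sign pattern of $a$ and its opposite. Then $\sum_ia_iP_i(f_+-f_-)\ge2\gamma\|a\|_1$, so $\beta_k(\mathcal P)\ge\gamma$.

(b) An average of $M+1$ terms is the mean of its leave-one-out averages, which gives monotonicity. Next, repeat each of $M$ points $t$ times. The coefficient of each point is a symmetric variable with mean absolute value at least $\sqrt{t/2}$, by Khintchine's inequality. Jensen's inequality over these absolute values gives $r(M)\le\sqrt{2t}\,r(tM)$. Apply this at $\lceil M'\rceil$ with $t=\lceil M/M'\rceil$.

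(c) Take $a_i=\sigma_i/k$ and apply Jensen's inequality to independent $Y_i\sim P_i$. For the second claim, combine (a), the covering theorem and the maximal inequality for finitely many Rademacher sums.

(d) Since $\sqrt{k/M}>\varepsilon_{\mathcal F}(M)$, definition (3) forces $\beta_k\le\varepsilon_{\mathcal F}(M)$. Also $\sqrt{k/M}\le\varepsilon_{\mathcal F}(M)+M^{-1/2}$. □

### A.2 PROOF OF THE ORACLE INEQUALITY

#### A.2.1 THE PRICES COVER EVERY BLOCK

**Lemma 2.** *With probability at least $1-1/B$, every block satisfies $\|\widehat P_S-K\lambda_S\|\le e_S$.*

*Proof.* Condition on the candidates. The expected norm is at most $2r(|S|m_\ell)$, and changing one simulation changes the norm by at most $2/(|S|m_\ell)$. McDiarmid's inequality bounds the probability of exceeding $e_S$ by $e^{-4|S|\Lambda}=(2B)^{-4|S|}$. There are at most $(2B)^j$ blocks of size $j$, and $\sum_{j\ge1}(2B)^{-3j}\le1/B$. □

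#### A.2.2 EACH LEVEL REACHES AN UPPER QUANTILE

Fix $k$. With $C_0\ge1$ a large numerical constant, set

$$\gamma=\beta_k(K)+1/B,\qquad d=\lceil C_0k\Lambda^2\rceil,\qquad q_\ell=16d\,2^{-\ell}.$$

Let $\mathcal G$ be the countable class of functions $g(x)=K(\cdot\mid x)f$, where $f$ ranges over rational convex combinations of $\pm\mathcal F$. For $q_\ell\le1$, define $t_\ell(g)=\sup\{t:\mu_0(g\ge t)\ge q_\ell\}$. These quantiles lie in $[-1,1]$, are nondecreasing in $\ell$, and satisfy

$$\mu_0(g>t_\ell(g))\le q_\ell\le\mu_0(g\ge t_\ell(g)).$$

**Lemma 3.** *With probability at least $1-1/B$, for every level with $q_\ell\le1$ and every $g\in\mathcal G$, at least $d$ candidates of that level satisfy $g\ge t_\ell(g)-8\gamma$.*

*Proof.* Fix a level, put $N=2^\ell$, and draw $N$ independent ghost candidates. Suppose the claim fails, and take the first failing $g$. The number of ghosts with $g\ge t_\ell(g)$ is binomial with mean at least $16d$, so it is at least $8d$ with probability at least $1/2$.

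Pair each candidate with a ghost and condition on the unordered pairs. By Lemma 1(a) and the covering theorem, $\mathcal G$ has a $4\gamma$-cover on these $2N$ points of size $\mathcal N\le e^{Ck\Lambda^2}$. Let $\tilde g$ approximate the failing $g$. The index set $\{\tilde g\ge t_\ell(g)-4\gamma\}$ then contains at least $8d$ ghosts and fewer than $d$ candidates.

The cover has at most $2N\mathcal N$ nonempty superlevel sets. Fix one with at least $8d$ elements. Under independent swaps within pairs, its number of candidates is a sum of independent $\{0,1\}$-valued variables with mean at least $4d$. By Chernoff's bound, this number is below $d$ with probability at most $e^{-9d/8}$.

The level therefore fails with probability at most $4N\mathcal Ne^{-d}$. Sum over levels and choose $C_0$ large. □

#### A.2.3 ONE INEXPENSIVE REWEIGHTING SERVES ALL TESTS

**Lemma 4.** *Fix $k$ and a law $\nu$ with $\mathbb E_{\mu_0}(d\nu/d\mu_0)^2\le\varsigma$. On the event of Lemma 3, some probability vector $\theta$ satisfies*

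$$\Big\|K\nu-\sum_S\theta_SK\lambda_S\Big\|+2\sum_S\theta_Se_S\le\Gamma_k(\varsigma).$$

*Proof.* Put $a_\ell=\sqrt{\varsigma q_\ell}$. Then

$$a_\ell/\sqrt{m_\ell}=a_L=4\sqrt{\varsigma d/b}\le C\Lambda^{3/2}\sqrt{\varsigma k/B}.\tag{8}$$

If $a_L>1$, put all mass on the block at level zero. The left side of the claim is then bounded by a numerical constant, and (8) proves the claim. Otherwise let $\ell_0\le L$ be the first level with $a_{\ell_0}\le1$. Since $a_0\ge4$, we have $\ell_0\ge1$.

*Level masses.* Define a probability vector $(\pi_{\ell_0},\dots,\pi_L)$ by

$$\sum_{j\ge\ell}\pi_j=a_{\ell-1}\qquad(\ell_0<\ell\le L).$$

Then $\pi_\ell\le a_{\ell-1}=\sqrt2\,a_\ell$ for all $\ell\ge\ell_0$, using $a_{\ell_0-1}>1$ at the first level. Let $\Theta$ be the set of probability vectors on blocks of size $d$ that give total mass $\pi_\ell$ to level $\ell$. This set is nonempty, compact and convex, and it does not depend on any test.

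*One test.* Fix $g\in\mathcal G$ and write $t_\ell=t_\ell(g)$. Pointwise,

$$g\le t_{\ell_0}+\sum_{\ell=\ell_0+1}^L(t_\ell-t_{\ell-1})\mathbf 1\{g>t_{\ell-1}\}+2\cdot\mathbf 1\{g>t_L\}.$$

Cauchy–Schwarz gives $\nu(g>t_\ell)\le\sqrt{\varsigma q_\ell}=a_\ell$. Integrating and summing by parts yields

$$\nu g\le\sum_{\ell\ge\ell_0}\pi_\ell t_\ell+2a_L.$$

At each level, put mass $\pi_\ell$ on $d$ candidates supplied by Lemma 3. This gives a vector $\theta\in\Theta$ with $\nu g-\sum_S\theta_S\lambda_Sg\le8\gamma+2a_L$.

*All tests.* The closure of $\{(\nu g-\lambda_Sg)_S:g\in\mathcal G\}$ is a compact convex subset of a finite-dimensional space. The minimax theorem therefore gives one $\theta\in\Theta$ satisfying the last inequality for every $g$. Since $\mathcal G$ is symmetric,

$$\Big\|K\nu-\sum_S\theta_SK\lambda_S\Big\|\le8\gamma+2a_L.\tag{9}$$

*Price.* By (8), the second term of (4) contributes

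$$\sum_\ell\pi_\ell\sqrt{8\Lambda/m_\ell}\le4(L+1)\sqrt\Lambda\,a_L\le C\Lambda^3\sqrt{\varsigma k/B}.\tag{10}$$

We bound the first term in two ways. Since $dm_\ell=ba_\ell^2/(16\varsigma)\le B/\varsigma$, Lemma 1(b) gives $r(dm_\ell)\le8a_\ell^{-1}\sqrt{B/b}\;r(B/\varsigma)$. Hence

$$\sum_\ell\pi_\ell\,r(dm_\ell)\le C\Lambda^{3/2}r(B/\varsigma).$$

Alternatively, Lemma 1(c) at scale $\beta_k+1/B$, together with $d\ge k\Lambda^2$, gives $r(dm_\ell)\le4\beta_k+4/B+C/\sqrt{m_\ell}$. By (10), the same sum is then at most $4\beta_k+C\Lambda^3\sqrt{\varsigma k/B}$. Combine the smaller bound with (9) and (10). □

#### A.2.4 PROOF OF THEOREM 2

On the event of Lemma 2, every probability vector $\theta$ satisfies

$$\begin{aligned}\|K\widehat\mu-p^\star\|&\le J(\widehat\theta)+\|\widehat p_n-p^\star\|\le J(\theta)+\|\widehat p_n-p^\star\|\\&\le\Big\|\sum_S\theta_SK\lambda_S-p^\star\Big\|+2\sum_S\theta_Se_S+2\|\widehat p_n-p^\star\|.\end{aligned}\tag{11}$$

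Insert the vector from Lemma 4 and use $\mathbb E\|\widehat p_n-p^\star\|\le2r(n)$. The two failure events contribute at most $4/B$, which is absorbed in (7). □

### A.3 PROOF OF THE LOWER BOUND

We construct many types of clean state that the criterion can tell apart. A good generator must represent most of these types. One further test then forces it to identify a slightly preferable state within each type.

#### A.3.1 SEPARATED TYPES WITH A COMMON TEST MEAN

Work in the setting of Proposition 2, and put $V=R_1-R_0$. Fix $k$ and $0<\beta<\beta_k(\mathcal P)$. Choose $P_1,\dots,P_k\in\mathcal P$ with $\|\sum_ia_iP_i\|\ge\beta\|a\|_1$ for all $a$. Define

$$Q_i=\frac{\Delta}{10}P_i+\Big(1-\frac\Delta{10}\Big)\frac{R_0+R_1}{2}-\frac{P_if_0}{10}\,V.$$

Since $\Delta\le2$, the coefficients of $R_0$ and $R_1$ are at least $3/10$. Thus $Q_i$ and $Q_i-\eta V$ belong to $\mathcal P$ for $0<\eta\le1/5$. The mean $Q_if_0$ does not depend on $i$. Data processing and the $\chi^2$ bound on the three mixture weights give

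$$\mathrm{KL}(Q_i-\eta V\,\|\,Q_i)\le10\eta^2.\tag{12}$$

**Lemma 5.** *Let $h=\max\{1,\lfloor k/2\rfloor\}$. After relabeling, every $a\in\mathbb R^h$ with $\sum_ia_i=0$ satisfies $\|\sum_{i\le h}a_iQ_i\|\ge(\Delta\beta/10)\|a\|_1$.*

*Proof.* The case $h=1$ is trivial. Otherwise take two disjoint sets of $h$ indices, and suppose both fail, with witnesses $a'$ and $a''$. Some nonzero linear combination $a$ of the witnesses satisfies $\sum_ia_iP_if_0=0$. It also has sum zero, so $\sum_ia_iQ_i=(\Delta/10)\sum_ia_iP_i$ has norm at least $(\Delta\beta/10)\|a\|_1$. But the witnesses have disjoint supports, so the triangle inequality gives a strictly smaller norm. □

#### A.3.2 OBSERVATION FIT REQUIRES IDENTIFICATION

Partition the clean space into cells $(i,j)\in[h]\times[U]$, with $U\ge2$. Given $z\in[U]^h$, call cell $(i,z_i)$ *good* and the others *bad*. The good cell of type $i$ emits $Q_i$, and its bad cells emit $Q_i-\eta V$. Set

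$$\eta=\min\Big\{\beta,\ \frac15,\ \sqrt{\frac{hU}{2560B}}\Big\}.$$

Let $\mu^\star$ give mass $\pi_i$ to the good cell of type $i$, for a fixed probability vector $\pi$. Then $p^\star=\sum_i\pi_iQ_i$ does not depend on $z$.

For a clean law $\nu$, let $\nu_i$ be its mass on type $i$ and $u_i$ its bad mass within that type. Put $u=\sum_iu_i$ and $E=\|K\nu-p^\star\|$. We have

$$K\nu-p^\star=\sum_i(\nu_i-\pi_i)Q_i-\eta uV.$$

Testing with $f_0$ gives $\eta u\Delta\le E$. Lemma 5 and $\|V\|\le2$ then give $(\Delta\beta/10)\sum_i|\nu_i-\pi_i|\le E+2\eta u\le4E/\Delta$.

Let $\widehat z_i$ index a cell of type $i$ with the largest $\nu$-mass. If $\widehat z_i\ne z_i$, then $\nu_i\le2u_i$. Therefore

$$\sum_i\pi_i\mathbf 1\{\widehat z_i\ne z_i\}\le\sum_i|\nu_i-\pi_i|+2u\le\frac{44E}{\Delta^2\eta}.\tag{13}$$

**Lemma 6.** *For uniform $z$, every learner with $B$ adaptive calls has $\sum_i\Pr(\widehat z_i\ne z_i)\ge h/4$, even if it is given $p^\star$.*

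*Proof.* In every run, at most $h/8$ types receive more than $8B/h$ calls. Fix $i$ and the other coordinates of $z$. Stop the learner before it exceeds this allowance on type $i$, and let it guess arbitrarily if stopped.

Let $\mathbb P_j$ be the law of the stopped transcript when $z_i=j$. Let $\mathbb P_0$ be its law when all cells of type $i$ are bad and the observations are unchanged. If $N_j$ counts calls in cell $(i,j)$, the chain rule and (12) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le10\eta^2\mathbb E_0N_j$. By Pinsker's and Jensen's inequalities, the stopped learner is correct with average probability at most

$$\frac1U+\sqrt{\frac{5\eta^2}{U}\cdot\frac{8B}{h}}\le\frac12+\frac18.$$

The original learner therefore identifies at most $5h/8+h/8$ types in expectation. □

#### A.3.3 PROOFS OF PROPOSITION 2 AND THEOREM 1

Take $U=\lfloor\varsigma\rfloor$ and cells of equal $\mu_0$-mass. Let $\mu^\star$ be $\mu_0$ conditioned on the good cells. Then $\pi_i=1/h$, and the importance second moment is $U$. By (13) and Lemma 6, the average error is at least

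$$\frac{\Delta^2\eta}{176}\ge c\min\Big\{\beta,\sqrt{\varsigma k/B}\Big\}.$$

Taking the supremum over $k$ and $\beta$ proves the first part of Proposition 2.

For the second part, let the cells be single points. Then

$$\sum_i\pi_i\mathbf 1\{\widehat z_i\ne z_i\}\le\|\nu-\mu^\star\|_1\le\sum_i|\nu_i-\pi_i|+2u.$$

By (13), the problems are $\Delta^2\eta/44$-stable. By Lemma 6, the average clean error is at least $1/4$. Choose $k$ and $\beta$ with $\eta\ge c\,\varepsilon_{\mathcal P}(B/\varsigma)$.

The lower bound in (5) is the case where $\mathcal P$ contains all laws and $R_j=\delta_{y_j}$. For the upper bound, Theorem 2 gives

$$\mathfrak M(n,B,\varsigma)\le4r(n)+C\beta_k+C\Lambda^3\sqrt{\varsigma k/B},\tag{14}$$

and we apply Lemma 1(d) with $M=B/\varsigma$. If $p^\star$ is given, use it in place of $\widehat p_n$, which removes $4r(n)$.

For the lower bound in (6), Proposition 1 gives $\beta_k\ge C\varepsilon$ whenever $k\le\mathrm{fat}_{C\varepsilon}$. For large $C$, error $\varepsilon$ then forces $B\ge c\varsigma k/\varepsilon^2$. For the upper bound, the same proposition supplies $k=\widetilde O(\mathrm{fat}_{c\varepsilon}\log^2(1/\varepsilon))$ with $\beta_k\le8c\varepsilon$. Insert this into (14). □

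### A.4 PROOF OF THEOREM 3

Put $\varepsilon=\varepsilon_{\mathcal F}(B)$ and $\delta=(B\varepsilon^2)^{-s/D}\le C$. The claimed simulation rate is $\delta\varepsilon$. Take $\mu_0$ uniform on the cube.

**Estimate the baselines.** The density class has internal sup-norm $u$-nets $\mathcal W_u$ with $\log|\mathcal W_u|\le Cu^{-D/s}$ (Kolmogorov & Tikhomirov, 1959). For a density $v$, write $\underline v=(v-\delta)_+$. Draw $B'=\lfloor B/2\rfloor$ independent pairs $X_t\sim\mu_0$, $Y'_t\sim K(\cdot\mid X_t)$. For bounded $g$, define

$$I(g)=\frac1{B'}\sum_tg(X_t)\delta_{Y'_t},\qquad Z(g)=\|I(g)-K(g\mu_0)\|.$$

Symmetrization and contraction give $\mathbb EZ(g)\le2\|g\|_\infty r(B')$. By bounded differences, $Z(g)-\mathbb EZ(g)$ is sub-Gaussian with variance proxy $\|g\|_\infty^2/B'$.

Let $\delta_j=2^j\delta$. Link each element of $\mathcal W_{\delta_j}$ to a nearest element of $\mathcal W_{\delta_{j+1}}$. Stop when $\delta_j\ge A$, where the net can be a single density, and link that density to zero. The map $v\mapsto\underline v$ is a sup-norm contraction, and $Z$ is subadditive. Summing the maxima over links gives

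$$\mathbb E\max_{v\in\mathcal W_\delta}Z(\underline v)\le Cr(B')+\frac{C}{\sqrt B}\sum_{j\ge0}\delta_j^{1-D/(2s)}\le Cr(B)+C\delta\varepsilon,\tag{15}$$

where the series converges because $s<D/2$.

**Select the residual.** Spend the remaining calls on a tapered bank. Minimize

$$\Big\|\widehat p_n-I(\underline v)-\sum_S\theta_S\widehat P_S\Big\|+\sum_S\theta_Se_S$$

over $v\in\mathcal W_\delta$ and $\theta\ge0$ with $\sum_S\theta_S=1-\mu_0\underline v$. Output $\underline v\mu_0+\sum_S\theta_S\lambda_S$.

For the analysis, choose $v$ within $\delta$ of the true density $w$. The residual $\xi=w-\underline v$ satisfies $0\le\xi\le2\delta$. Let $\kappa=\mu_0\xi$. If $\kappa=0$, take $\theta=0$. Otherwise apply Lemma 4 to $\nu=\xi\mu_0/\kappa$ with $\varsigma=4\delta^2/\kappa^2$, and multiply the resulting weights by $\kappa$. With $k$ from Lemma 1(d) at $M=B$, their approximation error plus twice their price is at most

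$$C\kappa\beta_k+C\Lambda^3\delta\sqrt{k/B}\le C\Lambda^3\delta\varepsilon.$$

The comparison (11) applies with the additional term $2\max_vZ(\underline v)$, which (15) bounds. Failure events cost $C/B\le Cr(B)$. This proves the upper bound.

**Lower bound.** By (3) and monotonicity of $\beta_k$, some $k\le\lceil B\varepsilon^2\rceil$ satisfies $\min\{\beta_k,\sqrt{k/B}\}>\varepsilon/2$. Use Section A.3 with this $k$, $\beta=\varepsilon/2$ and $U=2$, so that $\eta\ge c\varepsilon$.

Choose the partition so that both cells of type 1 contain cubes of fixed side, and every other cell contains a cube of side $ch^{-1/D}$. Set $\pi_i=h^{-1-s/D}/2$ for $i\ge2$, and give the remaining mass, at least $1/2$, to type 1. In each good cell, place a rescaled smooth bump of mass $\pi_i$ supported in the middle of its cube.

The small bumps have height of order $h^{-s/D}$ and width of order $h^{-1/D}$. The density therefore has $C^s$ norm at most a constant $A_0(s,D)$. By (13) and Lemma 6, the average error is at least $c\eta h^{-s/D}\ge c\delta\varepsilon$. □

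### A.5 COMPLEMENTARY RESULTS

**Proof of Proposition 1.** The first claim follows from Lemma 1(a) applied to point masses. For the second, choose $P_1,\dots,P_k$ witnessing $\beta_k>\gamma$. The convex set $\{(P_if)_i:f\in\bar{\mathcal F}\}$ has support function $a\mapsto\|\sum_ia_iP_i\|$, so it contains $[-\gamma,\gamma]^k$. Choose $f_\sigma\in\bar{\mathcal F}$ with

$$P_if_\sigma=\gamma\sigma_i\qquad(i\le k,\ \sigma\in\{\pm1\}^k).\tag{16}$$

When finitely many points move at constant speeds parallel to a fixed direction, the volume of their convex hull is a convex function of time (Rogers & Shephard, 1958). Hence the volume of $\mathrm{conv}\{(P_if_\sigma)_i:\sigma\}$ is convex in the vector $(P_1f_\sigma)_\sigma$. That vector lies in the convex hull of the vectors $(f_\sigma(y))_\sigma$. We can therefore replace $P_1$ by a point mass without reducing the volume.

Repeat this for each index. We obtain points $z_1,\dots,z_k$ on which the restriction of $\bar{\mathcal F}$ has volume at least $(2\gamma)^k$. Any sup-norm cover of radius $\gamma/2$ thus has at least $2^k$ elements. Since $\beta_1>\gamma$ implies $\mathrm{fat}_{\gamma/8}\ge1$, the covering theorem at scale $\gamma/8$ finishes the proof. □

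**Proof of Proposition 3.** We use two families of channels with outputs in $\{y_0,y_1\}$.

*A rare cell.* Split the clean space into $4N$ cells of equal mass. One uniformly chosen cell emits $y_1$, and the others emit $y_0$. Let $\mu^\star$ give the chosen cell mass $a=\min\{1,\sqrt{(\varsigma-1)/(4N)}\}$, with constant density on it and on its complement. The importance second moment is at most $1+4Na^2\le\varsigma$.

With probability at least $3/4$, no candidate hits the chosen cell. It is then uniform among at least $3N$ unvisited cells, so its expected output mass is at most $1/(3N)\le2a/3$. The expected error is at least $\Delta a/4$.

*A faint difference.* Use $h$ pairs of equal cells, with one uniformly chosen good cell per pair. Let $\mu^\star$ be $\mu_0$ conditioned on the good cells. Good cells emit $y_1$ with probability $1/2$, and bad cells with probability $1/2-\eta$, where $\eta=c/\sqrt{m\log(2N)}$. For large $h$, the candidates lie in distinct pairs with probability at least $0.9$.

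If a candidate emits $y_1$ exactly $T$ times, its log-likelihood ratio has magnitude at most $C(m\eta^2+\eta|T-m/2|)$. For small $c$, Hoeffding's inequality makes all these magnitudes at most one with probability at least $0.9$. On both events, every cell is bad with posterior probability at least $1/(1+e)$. The error is at least $\Delta\eta$ times the bad output mass, so its expectation is at least $c\eta$.

If $a=1$, the first bound suffices. Otherwise the geometric mean of the two bounds is at least $c(\varsigma/(B\Lambda))^{1/4}$. □

**Separation numbers in Table 1.** For total variation on $q$ symbols, use distinct point masses when $k\le q$ and linear dependence when $k>q$.

By (16), a sup-norm $\gamma$-cover of $\bar{\mathcal F}$ with fewer than $2^k$ elements implies $\beta_k\le\gamma$. On the cube, the logarithmic covering numbers are:

- $O(\gamma^{-D})$ for bounded Lipschitz functions (Kolmogorov & Tikhomirov, 1959);
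- $O(\gamma^{-D/\rho})$ for the Sobolev ball (Birman & Solomyak, 1967);
- $O(\log^{D+1}(1/\gamma))$ for the Gaussian kernel ball (van der Vaart & van Zanten, 2009).

These give the three upper bounds. For the Lipschitz and Sobolev lower bounds, place $k$ disjoint bumps with arbitrary signs on a grid. Their heights can be $ck^{-1/D}$ and $ck^{-\rho/D}$, respectively.

For the Gaussian kernel on $\mathbb R^D$, we have $\beta_k\le r(k)\le k^{-1/2}$. Widely separated points have Gram matrix tending to the identity, which gives equality.

For half-line indicators, distinct point masses give $\beta_k\ge1/(2k)$. Conversely, fix $k\ge2$ laws. Split $[0,k]$ into $\lfloor k/2\rfloor$ intervals of length at most three. For each interval met by the function $t\mapsto\sum_iP_i(-\infty,t]$, choose one threshold mapped into it. Consider the polytope of $a\in[-1,1]^k$ for which $\sum_ia_iP_i(-\infty,t]=0$ at all chosen thresholds. An extreme point has at least $k/2$ coordinates equal to $\pm1$, and it satisfies $\|\sum_ia_iP_i\|\le3$. Hence $\beta_k\le6/k$.
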